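\documentclass[a4paper,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{\LARGE\bf Linear system security--- a short proof of attack
correction by majority vote for generic observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sensor attacks on noise-free autonomous discrete-time linear
time-invariant systems. The main theorem of Tang, Kuijper, Chong, Mareels
and Leckie (arXiv:1711.05400) asserts that a majority vote among observers
recovers the output whenever the number of attacked sensors is less than
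half the security index. It allows any choice of observers, and in that form
it is false, as a five-sensor example shows. We give a short proof of the
theorem for generically chosen observers, with the same algorithm and the
same bound, for every system and every observable representation. If
observers with a nonzero residual abstain, then every choice works and the
proof is a single count.
\end{abstract}

\section{Introduction}
A cyber-physical system is operated on the strength of what its sensors
report, and an adversary who controls a few sensors can make them report
anything. When the dynamics are known, the other sensors may carry enough
information to undo such an attack. Their redundancy is measured by the
security index $\delta$, which plays the part of the minimum distance of a
code.

Tang, Kuijper, Chong, Mareels and Leckie~\cite{tang} proposed an attractive
correction method for a system with $N$ sensors: build one observer for each
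set of $N+1-\delta$ sensors and adopt the most frequent estimate. Their main
result, \cite[Theorem VII.5]{tang}, says that this corrects every attack on
fewer than $\delta/2$ sensors. The observers come from a B\'ezout equation
with many solutions, and no rule for choosing among them is given.

This paper gives a short, self-contained proof of that guarantee. One
qualification is unavoidable. \emph{Read as a claim about every choice of
observers, the theorem is false} (Section~\ref{sec:ex1}). We prove the
following for all noise-free autonomous systems with nonzero behaviour and
all attacks on fewer than $\delta/2$ sensors.
\begin{itemize}
\item The algorithm is correct for every choice of observers if those with a
nonzero residual abstain. It is also correct without abstentions for an
explicit choice of observers in an enlarged representation
(Theorem~\ref{thm:explicit}). Both facts follow from one count.
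\item In any given observable representation, the unchanged algorithm is
correct once each observer is adjusted by a generic constant gain
(Theorem~\ref{thm:main}). The only further step is to differentiate a linear
relation.
\end{itemize}

Earlier works on recovery from sensor attacks include \cite{fawzi}, which
characterizes the number of correctable attacks, and \cite{cwh}, which
compares observers built on different sensor sets. The security index used
here is from~\cite{ck}. Voting over subsets, and the count that we use, are
due to Reed and Solomon~\cite{rs}. Candidate estimates are tested against the
measurements in \cite{lse}, and coinciding estimates are studied in
\cite{liu}. We refer throughout to the arXiv version of~\cite{tang}, and have
not compared it with the journal version.

Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the problem.
Section~\ref{sec:obs} constructs the observers and their residuals.
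Section~\ref{sec:corr} proves the correction theorems and relates them to the
literature. Section~\ref{sec:ex} contains the counterexample, and
Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}
\begin{itemize}
\item Signals are real vector sequences indexed by $n=0,1,\dots$, and
$(\sigma y)(n)=y(n+1)$.
\item The support of a signal $y$ is the set of $i$ for which $y_i$ is not
identically zero. Its size is the weight $\|y\|$.
\item For $\J\subseteq\{1,\dots,N\}$, we write $y_\J$ and $M_\J$ for the
components of $y$ and the rows of $M$ indexed by $\J$.
\item $\I_m$ is the identity matrix of order $m$.
\item A polynomial matrix is left unimodular if it has a polynomial left
inverse.
\end{itemize}

\section{Problem statement}\label{sec:prob}
Let $R(\xi)$ be a nonsingular real $N\times N$ polynomial matrix. The system
$\Sigma$ has the behaviour
\begin{equation}\label{eq:sys}
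\B=\{y\mid R(\sigma)y=0\},
\end{equation}
which we assume to be nonzero.

\begin{definition}[Security index]
We put $\delta=\min\{\|y\|\mid 0\ne y\in\B\}$ and $k=N+1-\delta$.
\end{definition}

\begin{definition}[Observable representation]
Polynomial matrices $M$ and $D$, of sizes $N\times m$ and $m\times m$, form
an observable representation of $\Sigma$ if
\[
\B=\{M(\sigma)\ell\mid D(\sigma)\ell=0\}
\]
and $\left[\begin{smallmatrix}M\\D\end{smallmatrix}\right]$ is left
unimodular.
\end{definition}

One always exists, namely $M=\I_N$, $D=R$. We fix an arbitrary one. From now
on $\J$, with or without a subscript, is a set of $k$ sensors.

\begin{definition}[Observer]
An observer for $\J$ is a polynomial matrix $P^\J$ such that, for some
polynomial matrix $Q^\J$,
\begin{equation}\label{eq:bez}
P^\J M_\J+Q^\J D=\I_m .
\end{equation}
On a received signal $r$, the set $\J$ \emph{votes} for $P^\J(\sigma)r_\J$.
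\end{definition}

Equation~\eqref{eq:bez} is \cite[(19)]{tang}. There the right side is printed
as $\I_k$, which is the case $m=k$. Algorithm~\ref{alg} is
\cite[Algorithm 3]{tang}.

\begin{algorithm}
\caption{Attack correction by majority vote}\label{alg}
\begin{algorithmic}[1]
\State For every $\J$, compute the vote $P^\J(\sigma)r_\J$.
\State Let $\hat\ell$ be the signal with the most votes.
\State \textbf{return} $\hat y=M(\sigma)\hat\ell$.
\end{algorithmic}
\end{algorithm}

\begin{definition}[Correctness]
The algorithm is \emph{correct} if, whenever $r=y+\eta$ with $y\in\B$ and
$\|\eta\|<\delta/2$, the vote has a unique winner and $\hat y=y$.
\end{definition}

Our objective is to establish correctness. The attack $\eta$ is otherwise
arbitrary, and may be designed with full knowledge of the observers.

\section{Observers and residuals}\label{sec:obs}
Suppose that $x\neq0$ and $D(\sigma)x=0$. By observability, $M(\sigma)x$ is a
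nonzero element of $\B$, so it has weight at least $\delta$. Hence
\begin{equation}\label{eq:zeros}
M(\sigma)x\text{ has at most $k-1$ zero components.}
\end{equation}

Put $G_\J=\left[\begin{smallmatrix}M_\J\\D\end{smallmatrix}\right]$. By
\eqref{eq:zeros}, $G_\J(\sigma)$ is injective. So $G_\J(\lambda)$ has full
column rank for all $\lambda\in\mathbb{C}$, since a null vector $v$ would put
the real and imaginary parts of $n\mapsto\lambda^nv$ in the kernel of
$G_\J(\sigma)$. The Smith form of $G_\J$ is therefore
$\left[\begin{smallmatrix}\I_m\\0\end{smallmatrix}\right]$, and $G_\J$ is left
unimodular. Thus observers exist. Choose any solutions of \eqref{eq:bez} and
set
\[
S^\J=\begin{bmatrix}\I_k\\0\end{bmatrix}-G_\J P^\J,\qquad
V^\J=\begin{bmatrix}0\\\I_m\end{bmatrix}-G_\J Q^\J .
\]
Then \eqref{eq:bez} gives
\begin{equation}\label{eq:syz}
S^\J M_\J+V^\J D=0 .
\end{equation}

\begin{definition}[Residual and gain]
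The \emph{residual} of $\J$ is $S^\J(\sigma)r_\J$, and $\J$ is
\emph{consistent} if its residual is zero. For a constant real
$m\times(k+m)$ matrix $W^\J$, called a \emph{gain}, we put
\begin{equation}\label{eq:gain}
P_W^\J=P^\J+W^\J S^\J .
\end{equation}
\end{definition}

By \eqref{eq:syz}, $P_W^\J$ is again an observer, with $Q^\J+W^\J V^\J$ in
place of $Q^\J$. Below, votes are cast with $P_W^\J$, and zero gains give the
original observers. Residuals do not depend on the gains, and neither does
the vote of a consistent set.

For any signal $x$,
\begin{equation}\label{eq:fit}
\begin{gathered}
\J\text{ is consistent and votes for }x\\
\iff\ M_\J(\sigma)x=r_\J\ \text{ and }\ D(\sigma)x=0 .
\end{gathered}
\end{equation}
Indeed, either side implies $x=P^\J(\sigma)r_\J$, the lower one by
\eqref{eq:bez}. For this $x$, the lower side says exactly that the residual
is zero.

\section{Attack correction}\label{sec:corr}
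Write $y=M(\sigma)\ell$ with $D(\sigma)\ell=0$. By \eqref{eq:fit} and
linearity, subtracting $y$ from $r$ subtracts $\ell$ from every vote and
changes no residual. In all proofs we may therefore take $y=0$ and $r=\eta$,
and we must show that the zero signal wins.

\subsection{Attack correction by counting}

\begin{lem}[Reed--Solomon count]\label{lem:count}
Let $r=\eta$ have its support in a set $\T$ of $t<\delta/2$ sensors. For any
gains, at least $\binom{k+t}{k}$ consistent sets vote for $0$, and at most
$\binom{k+t-1}{k}$ consistent sets vote for any given $x\ne0$.
\end{lem}
\begin{proof}
There are $N-t\ge k+t$ sensors outside $\T$, and any $k$ of them are
consistent and vote for $0$. If a consistent set $\J$ votes for $x\neq0$,
then by \eqref{eq:fit} we have $D(\sigma)x=0$, and each sensor of $\J$ lies
in $\T$ or indexes a zero component of $M(\sigma)x$. By \eqref{eq:zeros}
there are at most $t+k-1$ such sensors.
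\end{proof}

The margin between the two bounds is
\begin{equation}\label{eq:margin}
\binom{k+t}{k}-\binom{k+t-1}{k}=\binom{k+t-1}{t}\ge1 .
\end{equation}

\begin{thm}[Explicit attack correction]\label{thm:explicit}
Let $P^\J$ be any observers for an observable representation $(M,D)$ of
$\Sigma$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} is correct if inconsistent sets abstain.
\item[(b)] Let $\alpha_\J$ be distinct real numbers. Algorithm~\ref{alg} is
correct as it stands for the representation
\[
M'=[\,M\ \ 0\ \ 0\,],\quad D'=\operatorname{diag}(D,\I_{k+m},\I_{k+m})
\]
and the observers obtained by stacking $P^\J$, $S^\J$ and $\alpha_\J S^\J$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is Lemma~\ref{lem:count} and \eqref{eq:margin}.

For (b), the pair $(M',D')$ is an observable representation of $\Sigma$,
since the added components are forced to be zero. By \eqref{eq:syz}, the
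stacked matrix satisfies \eqref{eq:bez} with
\[
Q'=\begin{bmatrix}Q^\J&0&0\\V^\J&\I&0\\\alpha_\J V^\J&0&\I\end{bmatrix}.
\]
A set with vote $x$ and residual $s$ now votes for $(x,s,\alpha_\J s)$. If
$s\ne0$, no other set casts this vote. Such a set exists only if $t\geq1$,
and then $0$ has at least $\binom{k+t}{k}\ge2$ votes. So $0$ beats these
signals, and it beats all others by (a).
\end{proof}

\subsection{Attack correction in a given representation}
We now keep both the algorithm and the representation. The next lemma says
that if many sets agree, then a scalar filter makes one of them consistent
without destroying the agreement.

\begin{lem}[Generic gains]\label{lem:gen}
There is a nonzero polynomial $\Delta$ in the entries of the gains such that
the following holds whenever $\Delta\neq0$ at the chosen gains. Let $r=\eta$
have its support in a set $\T$ of $t\ge1$ sensors, and let distinct sets
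$\J_0,\dots,\J_{t+1}$ all vote for $x\ne0$. Then there are $i\ge1$ and
$c\in\R[\xi]$ with
\[
c(\sigma)x\ne0,\qquad c(\sigma)S^{\J_i}(\sigma)\eta_{\J_i}=0 .
\]
\end{lem}
\begin{proof}
Regard the entries $w$ of the gains as indeterminates, and fix $\T$ and
$\J_0,\dots,\J_{t+1}$. For $1\le j\le t+1$ and $\eta$ supported in $\T$, the
first component of the vote of $\J_j$ minus that of $\J_0$ has the form
$z_j(\sigma)\eta_\T$, where $z_j$ is a row of $t$ polynomials in $w$ and
$\xi$.

These $t+1$ rows are dependent over the principal ideal domain $\R(w)[\xi]$.
Dividing a relation by the greatest common divisor of its coefficients, we
find $b_j,c_j\in\R(w)[\xi]$ with
\begin{equation}\label{eq:rel}
\sum_j c_jz_j=0,\qquad \sum_j b_jc_j=1 .
\end{equation}
Let $\Delta\in\R[w]$ be a common denominator of the $b_j$ and $c_j$, over all
the finitely many choices of $\T$ and $\J_0,\dots,\J_{t+1}$.

For $i\geq 1$ and $1\le h\le k+m$, let $\partial$ be the derivative with
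respect to entry $(1,h)$ of $W^{\J_i}$. By \eqref{eq:gain}, $\partial z_j=0$
for $j\ne i$, and $(\partial z_i)(\sigma)\eta_\T$ is component $h$ of the
residual of $\J_i$. Differentiating the first identity in \eqref{eq:rel}
gives
\begin{equation}\label{eq:diff}
c_i\,\partial z_i=-\sum_j(\partial c_j)\,z_j .
\end{equation}

All denominators in \eqref{eq:rel} and \eqref{eq:diff} divide $\Delta^2$, so
we may substitute real gains with $\Delta\ne0$. Since the votes agree,
$z_j(\sigma)\eta_\T=0$ for all $j$. Applying \eqref{eq:diff} to $\eta_\T$,
for each $h$, shows that $c_i(\sigma)$ annihilates the residual of $\J_i$.
This holds for every $i\geq1$. Finally $x=\sum_ib_i(\sigma)c_i(\sigma)x$, so
$c_i(\sigma)x\ne0$ for some $i$. Take $c=c_i$.
\end{proof}

\begin{thm}[Attack correction, general case]\label{thm:main}
Let $\Sigma$ be given by \eqref{eq:sys} with $\B\neq\{0\}$. Take any
observable representation and any observers $P^\J$. For all gains outside the
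zero set of a nonzero polynomial, Algorithm~\ref{alg} with the observers
$P_W^\J$ returns $y$ from every $r=y+\eta$ with $y\in\B$ and
$\|\eta\|<\delta/2$, and the winner of the vote is unique. If $\delta=N$,
this holds for all gains.
\end{thm}
\begin{proof}
Take $y=0$, let $\T$ be the support of $\eta$, and put $t=|\T|$. By
Lemma~\ref{lem:count}, it suffices to show that no nonzero signal gets
$\binom{k+t}{k}$ votes. If $k=1$ (that is, $\delta=N$) or $t=0$, this number
is $t+1$, while only $t$ sets meet $\T$. So let $k\ge2$ and $t\ge1$, and take
gains with $\Delta\ne0$.

Suppose that a family $\F$ of $\binom{k+t}{k}$ sets casts a common nonzero
vote. Among all signals supported in $\T$ on which $\F$ does so, choose
$\eta$ with the most consistent members of $\F$, and call the common vote
$x$.

By Lemma~\ref{lem:count} and \eqref{eq:margin}, at least
$\binom{k+t-1}{t}\ge t+1$ members of $\F$ are inconsistent. Let
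$\J_1,\dots,\J_{t+1}$ be among them. Since $|\F|\ge\binom{t+2}{2}\ge t+2$,
there is a further member $\J_0$. Take $i$ and $c$ from Lemma~\ref{lem:gen}.

The signal $c(\sigma)\eta$ is supported in $\T$, and on it all of $\F$ votes
for $c(\sigma)x\neq0$. The consistent members stay consistent, and $\J_i$
becomes consistent. This contradicts the choice of $\eta$.
\end{proof}

\begin{rem}
The gains are chosen once and serve for all attacks. Gains drawn from any
probability density work with probability one. A nonzero polynomial cannot
vanish on an open set or at all integer points, so the gains may also be
taken arbitrarily small, or integral. They leave the number of observers
unchanged, but may raise their degrees.
\end{rem}

\subsection{Comparison with the literature}
The proof in \cite{tang} aims at the two bounds of Lemma~\ref{lem:count}, but
for all sets instead of the consistent ones. It collects the unattacked
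sensors from different sets with the same vote, and concludes that the vote
is right once $k$ of them have been collected. This needs each vote to fit
the data it was computed from. Such a fit is automatic for Reed and
Solomon~\cite{rs}, whose estimates are interpolants, but it does not follow
from \eqref{eq:bez}.

With the fit expressed by \eqref{eq:fit}, the comparison of different sets
gives way to the single inclusion in Lemma~\ref{lem:count}. We also need
neither the Kronecker--Hermite form nor the formulas for the security index
in~\cite{tang}. This is all that Theorem~\ref{thm:explicit} requires.
Lemma~\ref{lem:gen} is an additional step with no counterpart in \cite{tang},
and is needed only to keep both the algorithm and the representation.

Theorem~\ref{thm:explicit}(a) is essentially the argument of \cite{rs}. It is
also close to Lee, Shim and Eun \cite[Theorem 2]{lse}, who select the
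candidate that disagrees with the fewest sensors. Liu~\cite{liu} searches for
coinciding state estimates, writes down the equations that an attack must
satisfy to produce a false coincidence, and notes that recovery is guaranteed
when the unattacked sets are more than half of all sets.
Theorem~\ref{thm:main} does not need that condition.

Adding a multiple of a residual to an observer is standard. So is
differentiating an identity with respect to generic parameters, as in proofs
of Bertini's theorem and Terracini's lemma. We know of no earlier use of
these devices to justify the vote, nor of an earlier counterexample to
\cite[Theorem VII.5]{tang}.

\section{Examples}\label{sec:ex}

\subsection{Example 1: arbitrary observers can fail}\label{sec:ex1}
Let $N=5$ and
\[
R(\xi)=\begin{bmatrix}
1&0&0&1&-1\\
0&1&0&1&-1\\
0&0&1&-1&0\\
0&0&0&\xi-1&0\\
0&0&0&0&\xi-1
\end{bmatrix}.
\]
The behaviour consists of the constant signals $y=(a,a,b,b,a+b)^T$ with
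$a,b\in\R$. If exactly one of $a,b$ is nonzero the weight is $3$, and if both
are it is at least $4$. So $\delta=3$ and $k=3$.

The matrix $R$ is in Kronecker--Hermite form. The representation that
\cite{tang} derives from it has $\ell=(y_3,y_4,y_5)^T$, so $m=k$, and
\[
M=\begin{bmatrix}0&-1&1\\0&-1&1\\1&0&0\\0&1&0\\0&0&1\end{bmatrix},\quad
D=\begin{bmatrix}1&-1&0\\0&\xi-1&0\\0&0&\xi-1\end{bmatrix}.
\]

In any set $\J$ of three sensors, the lowest and the highest measure two
different quantities among $a$, $b$ and $a+b$. Let $P^\J$ be the constant
matrix that solves for $a$ and $b$ from these two readings and outputs
$(b,b,a+b)^T$. The rows of $\I_3-P^\J M_\J$ annihilate every vector
$(b,b,a+b)^T$. They are therefore multiples of $(1,-1,0)$, the first row of
$D$, and \eqref{eq:bez} holds with a constant $Q^\J$.

Take $y=0$ and the constant attack $\eta=(0,0,0,0,1)^T$, of weight
$1<\delta/2$. The ten votes are as follows.
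\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Sets $\J$ & Vote & Consistent\\\hline
$123,\ 124,\ 134,\ 234$ & $(0,0,0)$ & yes\\
$125$ & $(1,1,1)$ & yes\\
$135,\ 145,\ 235,\ 245$ & $(1,1,1)$ & no\\
$345$ & $(0,0,1)$ & yes\\\hline
\end{tabular}
\end{center}
The signal $(1,1,1)^T$ wins by five votes to four, and the algorithm returns
$\hat y=(0,0,1,1,1)^T\ne y$. Thus \cite[Theorem VII.5]{tang} fails for these
observers. Its proof would allow a wrong signal only one vote here.

\subsection{Example 2: the same attack corrected}
Keep the data of Example 1. If the four inconsistent sets abstain, the true
signal has four votes and the two wrong signals have one each, so the bounds
of Lemma~\ref{lem:count} are attained.

Alternatively, note that these four sets have residual $(0,-1,0,0,0,0)^T$.
Give their gains the second columns $(q,0,0)^T$ for $q=1,2,3,4$. Their votes
move to $(1-q,1,1)^T$, and the true signal wins with four votes against six
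signals with one vote each.

\section{Conclusions and future work}\label{sec:con}
In the noise-free case, the majority vote of \cite{tang} corrects all attacks
on fewer than $\delta/2$ sensors provided that the observers are chosen
generically, or that inconsistent observers abstain. Without some such
proviso it can fail under an attack on a single sensor.

Our arguments compare signals exactly and give no margin against noise. It
would be useful to have explicit gains in an arbitrary representation,
together with a bound on the noise that the vote then tolerates.

\end{document}
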